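# A one-pass proof of the parsimonious property of cut covering problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas and Teo proved that degree constraints do not change the value of the linear programming relaxation of a cut covering problem, provided that the costs are metric and the requirement function is symmetric, zero on the empty set, node subadditive and quasi-supermodular. We give a short, self-contained proof. Starting from any feasible solution, we shortcut each pair of edges at each vertex once, as far as feasibility allows. A single cut identity then shows that all degree constraints hold. The tools, edge splitting and uncrossing, are those of the original primal proof, but the argument needs no extremal solution, no separate deletion case and no preliminary lemma. A few more lines give the corresponding theorem for weakly Steiner vertices of 2-quasi-supermodular functions.

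## 1 Introduction

Let $G=(V,E)$ be a complete graph, and let $\delta(S)$ be the set of edges with exactly one end in $S$. For a requirement function $f:2^V\to\mathbb R_+$ and a set $D\subseteq V$, we study the linear program

$$
\begin{aligned}
Z_f(D)=\text{minimize}\quad & \sum_{e\in E}c_ex_e\\
\text{subject to}\quad & x(\delta(v))=f(v), && v\in D,\\
& x(\delta(S))\ge f(S), && S\subseteq V,\\
& x_e\ge 0, && e\in E.
\end{aligned}
$$

Its feasible region is denoted by $P_f(D)$, and $v$ stands for $\{v\}$ where convenient. The costs are *metric* if $c_{ii}=0$, $c_{ij}=c_{ji}$ and $c_{ij}\le c_{ik}+c_{kj}$ for all $i,j,k\in V$.

Goemans and Bertsimas [4] discovered that, for survivable network design with metric costs, the degree constraints come at no cost. They named this the parsimonious property. Bertsimas and Teo extended it to the class of parsimonious set functions, defined in Section 2.

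**Theorem 1 [Bertsimas and Teo [2], Theorem 3]** *If $c$ is metric and $f$ is parsimonious, then $Z_f(D)=Z_f(\emptyset)$ for every $D\subseteq V$.*

Two proofs appear in [2]. The primal proof, which is the simplest earlier proof we know, uses the edge splitting technique of Lovász [7]. The dual proof repeatedly modifies a laminar dual solution. According to [2], Goemans obtained the theorem independently in an unpublished note. A version due to Király was recently applied to network coding by Liu, Li and Li [6]. We have not seen the proofs of Goemans or Király, and make no comparison with them.

Our aim is to simplify the primal proof. We stay within the splitting method, and the contributions are as follows.

1. We prove Theorem 1 directly, with one operation and one identity. The proof turns any point of $P_f(\emptyset)$ into a point of $P_f(V)$ that is no more expensive under any metric.
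2. We obtain from the same steps the second parsimonious theorem of [2], in which $f$ is weakly parsimonious and $D$ consists of weakly Steiner vertices.

Section 2 gives the definitions. Section 3 contains the proof and its relation to earlier work. Section 4 treats weakly parsimonious functions.

## 2 Parsimonious set functions

We write $\overline S=V\setminus S$, $A+v=A\cup\{v\}$ and $A-v=A\setminus\{v\}$. The following are Conditions B of [2], except that $f$ need not be integral.

**Conditions B (parsimonious set functions):**

1. $f(\emptyset)=0$.
2. Symmetry: $f(S)=f(\overline S)$ for all $S$.
3. Node subadditivity: $f(A+v)\le f(A)+f(v)$ whenever $v\notin A$.
4. Quasi-supermodularity: any two sets $S,T$ with $S\cap T\ne\emptyset$ satisfy

$$
f(S)+f(T)\le\max\{\,f(S\cap T)+f(S\cup T),\ f(S\setminus T)+f(T\setminus S)\,\}. \tag{QS}
$$

Given $x\in P_f(\emptyset)$, let $d(S)=x(\delta(S))$, and let $s(S)=d(S)-f(S)\ge0$ be the *slack* of $S$. Both functions are symmetric. A set, or its cut, is *tight* if its slack is zero. A vertex $u$ is a *neighbor* of $v$ if $x_{uv}>0$. For disjoint sets $A,B$, let $x(A,B)$ be the weight of the edges between them.

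The only fact about cuts that we need is the standard identity

$$
d(A)+d(B)=d(A\cap B)+d(A\cup B)+2x(A\setminus B,\,B\setminus A). \tag{1}
$$

It holds because every edge is counted equally often on the two sides.

## 3 The parsimonious property

### 3.1 A one-pass proof

Since $P_f(V)\subseteq P_f(D)\subseteq P_f(\emptyset)$, Theorem 1 follows from the next statement.

**Theorem 2 (Parsimonious Property)** *If $f$ is parsimonious and $x\in P_f(\emptyset)$, then some $x'\in P_f(V)$ satisfies $c\cdot x'\le c\cdot x$ for every metric $c$.*

**Proof:** Fix $v\in V$. We modify $x$ within $P_f(\emptyset)$, raising neither the cost nor the value of any cut, until $d(v)\le f(v)$. Doing this for each vertex in turn proves the theorem.

*Step 1: Shortcut.* For $u,w\in V-v$, move weight $\varepsilon\ge0$ from the walk $u,v,w$ to the edge $uw$. That is, subtract $\varepsilon$ from $x_{vu}$ and from $x_{vw}$, and add $\varepsilon$ to $x_{uw}$. We allow $u=w$, in which case $x_{vu}$ loses $2\varepsilon$ and nothing is added. No metric cost rises. The cuts that separate $v$ from both $u$ and $w$ lose $2\varepsilon$, and all other cuts keep their value.

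Go through the pairs $u,w$ once, in any order, each time taking the largest feasible $\varepsilon$. After a pair is treated, either $x_{vu}x_{vw}=0$ or a tight cut separates $v$ from both $u$ and $w$. This stays true during the pass, since no cut and no edge at $v$ gains weight. So at the end:

$$
\text{for all neighbors } u,w \text{ of } v, \text{ equal or not, some tight set contains } v \text{ and neither } u \text{ nor } w. \tag{2}
$$

If $v$ has no neighbor, then $d(v)=0\le f(v)$. Otherwise fix a neighbor $u$, and let $\mathcal T$ be the family of tight sets that contain $v$ but not $u$.

*Step 2: $\mathcal T$ is closed under intersection.* Let $S,T\in\mathcal T$. By symmetry, (QS) says that

$$f(S)+f(B)\le f(S\cap B)+f(S\cup B)$$

for $B=T$ or for $B=\overline T$. Subtracting this from (1), with $A=S$, gives

$$
0=s(S)+s(B)\ \ge\ s(S\cap B)+s(S\cup B)+2x(S\setminus B,\,B\setminus S).
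$$

The three terms on the right are nonnegative, so they all vanish. For $B=\overline T$ the last term would be at least $2x_{uv}>0$. Hence $B=T$, and $S\cap T$ is tight.

*Step 3: Read off the degree.* By (2), $\mathcal T$ is nonempty and every neighbor of $v$ lies outside some member of $\mathcal T$. So the intersection $R$ of all members contains $v$ and none of its neighbors. It is tight by Step 2. Now (1), applied to $\{v\}$ and $R-v$, gives

$$
d(v)=d(R)-d(R-v)\le f(R)-f(R-v)\le f(v). \qquad\square
$$

**Remarks:**

1. Node subadditivity is used only in the very last inequality. If $f$ satisfies just the other three conditions, the same pass produces a feasible solution, no more expensive under any metric, in which
$$d(v)\le\max_{A\subseteq V-v}\,[f(A+v)-f(A)]\qquad\text{for every } v.$$

2. Suppose that $f$ takes even integer values and $x$ is integral with even degrees. Then $x'$ can be chosen integral, which is the form of splitting used in [2] for Eulerian graphs. At each vertex, treat the pairs with $u\ne w$ first. All slacks are even, so these steps have integral $\varepsilon$ and preserve parity. When a pair $u=w$ is reached, $\varepsilon=0$ unless $u$ is the only neighbor of $v$. In that case $x_{vu}=d(v)$ is even, and $\varepsilon$ is again integral.

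### 3.2 On the relation to earlier proofs

The closest argument is the primal proof in [2]. Our set $R$ is the minimal tight set of that proof, and the inequalities in Steps 2 and 3 have counterparts there. The simplification lies in what is no longer needed.

| Primal proof in [2] | Proof above |
|---|---|
| Chooses an optimal solution of least total weight and argues by contradiction | Starts from any feasible solution and argues directly |
| Treats an edge that lies in no tight cut by a separate deletion argument | Has one operation, with $u=w$ allowed |
| Proves a two-case uncrossing lemma, with a cut identity for each case | Uses one inequality, obtained from (1) |
| Chooses a minimal tight set, proves it unique, finds a neighbor in it and bounds the amount to be split | Intersects the members of $\mathcal T$, and never has to find a pair that can be split |

The individual devices are not new. Splitting each pair as far as possible is used for capacitated graphs by Frank [3]. Studying a vertex at which no split is possible is the approach of Bernáth and Király [1]. In their proof of Mader's theorem, Lau and Yung [5] enclose neighbors that cannot be split with one another in a single nearly tight set. In a different setting, Wang [8] bounds a degree by taking the union of the tight sets that avoid a vertex. Our proof uses no result from these papers.

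## 4 Weakly parsimonious functions

Two sets $S,T$ *cross* if $S\cap T$, $S\setminus T$ and $T\setminus S$ are all nonempty. The function $f$ is *2-quasi-supermodular* if among any three pairwise crossing sets some two satisfy (QS). A vertex $v$ is *weakly Steiner* if $f(A+v)\le f(A)$ for all $A\subseteq V-v$. In particular, $f(\emptyset)=0$ then forces $f(v)=0$.

**Theorem 3 [Bertsimas and Teo [2], Theorem 9]** *Let $f$ be symmetric and 2-quasi-supermodular with $f(\emptyset)=0$, and let $D$ be a set of weakly Steiner vertices. If $c$ is metric, then $Z_f(D)=Z_f(\emptyset)$.*

**Proof:** Take any $x\in P_f(\emptyset)$ and carry out Step 1 at a vertex $v\in D$. It suffices to show that $v$ is left without neighbors, since we can then treat the vertices of $D$ in turn.

Suppose that a neighbor $u$ remains, and define $\mathcal T$ as before. Two distinct inclusion-minimal members of $\mathcal T$ cross. They cannot satisfy (QS), since Step 2 would then put their intersection in $\mathcal T$. So $\mathcal T$ has at most two minimal members, which we call $S$ and $T$, with $S=T$ if there is only one.

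By (2), no neighbor of $v$ lies in both $S$ and $T$, and $u$ lies in neither. Hence

$$x(v,S-v)+x(v,T-v)<d(v).$$

On the other hand, (1) gives

$$2x(v,S-v)=d(v)+d(S-v)-d(S)\ge d(v)+f(S-v)-f(S)\ge d(v),$$

and likewise for $T$. Adding these two inequalities gives a contradiction. $\square$

The final count is the one made in [2]. The rest of the proof is inherited from Section 3.
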